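\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\xm}{x_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Locally Differentially Private Minimum Finding over Pairs:\\ A Logarithmic Rate in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
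\noindent Fukuchi, Yu, Haishima and Sakuma showed that the minimum of $N$ users' real values can be estimated under local differential privacy with error $\tilde O(N^{-1/2\alpha})$ when the lower tail of the values is $\alpha$-fat. We show that this guarantee has no polynomial analogue when each value is determined by two users. In our problem the users hold i.i.d.\ unit vectors, the distribution of the inner product of two vectors is $\alpha$-fat, and the target is the minimum inner product, or equivalently the diameter of the support. Fix the privacy parameter, an exponent $\alpha\ge1/4$ and a sufficiently small fatness constant. For large $N$, in dimension at least a constant times $\ln^2N$, every locally private mechanism has worst-case error $\Omega(\alpha^2/\ln^2N)$, even with full interaction. A non-interactive public-coin mechanism with one bit per user attains $O(\alpha^2(\ln\ln N)^2/\ln^2N)$ in every dimension, without knowing $\alpha$. If $\alpha\ge1$ and the tail is also bounded above by a sufficiently large multiple of the same power, the minimax error in high dimension is $\Theta(1/\ln^2N)$.
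\end{abstract}

\section{Introduction}

Under {\em local differential privacy}~(LDP), users randomize their own data before anyone else sees them~\citep{Warner1965,KLNRS2011}. The extremes of a data set are hard to estimate in this model, since they may depend on very few users. \citet{Fukuchi2019} proved that no LDP mechanism finds the minimum of real values consistently in the worst case. They then identified a condition that removes the obstacle. If a fraction at least $Cv^\alpha$ of the values lies within $v$ of the minimum, for every small $v$, then a private binary search has error $O((\ln^6N/\epsilon^2N)^{1/2\alpha})$, where $N$ is the number of users and $\epsilon$ is the privacy parameter. They called the condition {\em $\alpha$-fatness}, and showed that the exponent $1/2\alpha$ is optimal.

Their theorem is more general than it first appears. If the users hold arbitrary records $x_i$, it finds the minimum of any bounded score $f(x_i)$ with a fat tail, however complicated the records and the score may be. We ask whether it can be strengthened to scores $f(x_i,x_j)$ of two records. The question arises as soon as one wants the range of the data. For real values, the range comes from one minimum and one maximum. For vectors it is the diameter, which is an extreme over pairs.

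We study the inner product of unit vectors, which is about the simplest such score. There are two reasons to expect a polynomial rate. The {\em mean} inner product can be estimated under LDP at a polynomial rate in every dimension (see \citealp{Ghazi2023}, or Lemma~\ref{lem:moments} below). Also, if each user could share her vector with one trusted partner, then the $\lfloor N/2\rfloor$ pairs would hold independent fat-tailed values, and the mechanism of \citet{Fukuchi2019} would apply unchanged. Nevertheless, the optimal rate is logarithmic.

Let $n=\min\{\epsilon,1\}^2N$. The results below concern i.i.d.\ data and sufficiently large $n$.
\begin{description}[leftmargin=1em]
\item[Hardness under fatness] We use the following two tail conditions. The first is that of \citet{Fukuchi2019}.
\begin{definition}\label{def:fat}
Let $F$ be a distribution function on $[-1,1]$ with minimum $\xm=\inf\{x:F(x)>0\}$, and let $\alpha>0$ and $0<C\le1$. We call $F$ {\em $(\alpha,C)$-fat} if $F(\xm+v)\ge Cv^\alpha$ for all $0<v\le1$. We call it {\em $(\alpha,C)$-regular} if in addition $F(\xm+v)\le v^\alpha/C$ for all $v>0$.
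\end{definition}
Suppose that $C\le2^{-3-14\alpha}$, that $\epsilon\le\ln N$, and that the dimension is at least a constant times $\ln^2n$. For $\alpha\ge1/4$, every fully interactive mechanism has error $\Omega(\alpha^2/\ln^2n)$ on some distribution whose inner products are $(\alpha,C)$-fat. For $\alpha<1/4$ the bound is of order $(\ln n)^{-1/2\alpha}$. Thus no value of $\alpha$ permits a polynomial rate.

\item[An adaptive one-bit mechanism] We give a non-interactive public-coin mechanism with error $O(\alpha^2(\ln\ln n)^2/\ln^2n)$ under fatness, in every dimension. It uses neither $\alpha$ nor $C$. Hence the power $2$ of the logarithm is optimal for all $\alpha\ge1/4$.

\item[The exact order for regular tails] Under regularity the same mechanism has error $O((1+\alpha+\ln(1/C))^2/\ln^2n)$, and for $\alpha\ge1$ the lower bound above still holds. With $C=2^{-3-14\alpha}$, the two bounds give $\Theta(\alpha^2/\ln^2n)$ with universal constants. The fatness parameter, which sets the exponent for single values, survives for pairs only as the factor $\alpha^2$.
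\end{description}

The lower bounds are the main contribution. Complete proofs are given in the appendix.

\section{Preliminaries}

Our lower bounds allow fully interactive mechanisms, in the sense of \citet{Joseph2019}. The aggregator first draws public coins. It then repeatedly selects a user, on the basis of the coins and the messages so far. The selected user sends a finite string, which may depend on this history, her datum and her private coins. A user may be selected any number of times. The aggregator eventually stops and computes an estimate from the public coins and the {\em transcript}, which is the sequence of all messages.

\begin{definition}[Local differential privacy]
A mechanism is $\epsilon$-LDP if, for every value of the public coins, changing one user's datum changes the probability of every transcript by a factor of at most $e^\epsilon$.
\end{definition}

This class contains the binary search of \citet{Fukuchi2019}, which queries each user many times. A mechanism is {\em non-interactive} if each user sends one message, which does not depend on the other messages.

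Randomized response with parameter $\epsilon$ keeps a sign with probability $e^\epsilon/(1+e^\epsilon)$ and reverses it otherwise~\citep{Warner1965}. It is $\epsilon$-LDP, and it multiplies the mean of the sign by $\tanh(\epsilon/2)$.

{\bfseries Notations.} We write $\bar\epsilon=\min\{\epsilon,1\}$, $n=\bar\epsilon^2N$ and $C_\alpha=2^{-3-14\alpha}$. The letters $c$ and $K$ denote positive universal constants, which may differ between statements. We always assume that $n$ exceeds a universal constant. No constant has been optimized.

\section{Problem Setup}

The users hold independent samples $x_1,\dots,x_N$ from an unknown distribution $P$ on the unit sphere of $\R^D$. Let $X$ and $X'$ be independent with distribution $P$, let $Y=\ip{X}{X'}$, and let $F$ be the distribution function of $Y$. We call $P$ fat or regular when $F$ is. \citet{Fukuchi2019} require the fatness inequality only on some interval to the right of $\xm$. Since $F$ is monotone, this agrees with Definition~\ref{def:fat} after a change of $C$.

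The target is
\[
 \xm=\inf\{x:F(x)>0\}=\min\{\ip{x}{x'}:x,x'\in\operatorname{supp}P\},
\]
and the error of an estimate $\tilde x$ is $\Err=\E|\tilde x-\xm|$. The expectation covers both the data and the mechanism. In terms of $F$, the target, the loss and the fatness assumption are those of the i.i.d.\ setting of \citet{Fukuchi2019}. The difference is that no single user holds a sample from $F$.

The diameter of the support is $\sqrt{2-2\xm}$. An estimate of the diameter in $[0,2]$ gives an estimate of $\xm$ with at most twice the error, so our lower bounds apply to the diameter. Our upper bounds apply to it whenever it is bounded away from zero.

\section{Algorithm}

Binary search is unavailable, because no user can tell whether an inner product lies below a threshold. We work instead with the moments $\mu_j=\E Y^j$.

Suppose first that $\mu_0,\dots,\mu_{2k+1}$ are known. For a threshold $\tau$, form the matrix
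\[
 H(\tau)=(\mu_{i+j+1}-\tau\mu_{i+j})_{0\le i,j\le k}.
\]
Identify a polynomial $p$ of degree at most $k$ with its coefficient vector. Then
\begin{equation}\label{eq:hankel}
 p^\top H(\tau)p=\E\bigl[(Y-\tau)p(Y)^2\bigr],
\end{equation}
so a negative eigenvalue of $H(\tau)$ certifies that $\xm<\tau$. The infimum of the certified thresholds is the univariate bound of \citet{Lasserre2021} from polynomial optimization.

Algorithm~\ref{alg:main} is a private version of this test. It estimates $\mu_j$ through products of $j$ random projections, as in the random features of \citet{Kar2012}. To allow for noise, it accepts a threshold only if an eigenvalue is negative by a margin.

\begin{algorithm}[t]
 Set $k=\lfloor(\ln n)/50\rfloor$, $\Lambda=n^{1/8}$ and $\kappa=2(k+1)n^{-1/10}$\;
 Set $L=\lceil\bar\epsilon^{-2}\rceil$, $R=\lfloor N/(2L(2k+1))\rfloor$ and $\hat\mu_0=1$\;
 \For{$j=1,\dots,2k+1$ and $r=1,\dots,R$, in parallel,}{
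  Draw public independent uniform vectors $g_1,\dots,g_j\in\{-1,1\}^D$\;
  Let $\psi(x)=\prod_{l=1}^j\ip{g_l}{x}$, and let $\bar\psi(x)$ be $\psi(x)$ clipped to $[-\Lambda,\Lambda]$\;
  Take two fresh groups of $L$ users\;
  Each of these users draws a sign with mean $\bar\psi(x_i)/\Lambda$ and reports it by randomized response with parameter $\bar\epsilon$\;
  Let $A_{jr}$ and $A'_{jr}$ be the mean reports of the two groups, multiplied by $\Lambda\coth(\bar\epsilon/2)$\;
 }
 Set $\hat\mu_j=\frac1R\sum_rA_{jr}A'_{jr}$ for $j\ge1$, and $\hat H(\tau)=(\hat\mu_{i+j+1}-\tau\hat\mu_{i+j})_{0\le i,j\le k}$\;
 Accept $\tau\in\{-1,-1+\frac1N,\dots,1\}$ if $\hat H(\tau)$ has an eigenvalue smaller than $-\kappa$\;
 \Return{the smallest accepted $\tau$ as $\tilde x$, or $\tilde x=1$ if none is accepted}
 \caption{Locally private minimum inner product}\label{alg:main}
\end{algorithm}

\section{Analyses}

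{\bfseries Hardness under fatness.} Our first result rules out a polynomial rate for every $\alpha$.

\begin{theorem}\label{thm:fat}
Let $\alpha>0$, $C\le C_\alpha$, $0<\epsilon\le\ln N$, $n\ge n_0(\alpha)$ and $D\ge K\ln^2n$. For every $\epsilon$-LDP mechanism there is an $(\alpha,C)$-fat distribution $P$ under which
\[
 \Err\ge
 \begin{cases}
  c\,\alpha^2/\ln^2n&\text{if }\alpha\ge1/4,\\
  c_\alpha(\ln n)^{-1/2\alpha}&\text{if }\alpha<1/4.
 \end{cases}
\]
Here $n_0(\alpha)$ and $c_\alpha>0$ depend only on $\alpha$.
\end{theorem}

For fixed $\epsilon$ and $\alpha\ge1/4$, a small error $\delta$ in high dimension therefore requires $\exp(\Omega(\alpha/\sqrt\delta))$ users. With trusted partners, $\tilde O(\delta^{-2\alpha})$ users suffice.

The obstacle is a parity. The users are split into two colours and hold strings of length $O(d)$. Two users of opposite colours determine an integer $\theta$, which is a centred count over $d$ coordinates. We embed the strings in the sphere so that the inner product is an affine function of $\theta^2/d^2$. For uniform strings, $\theta=0$ with probability of order $d^{-1/2}$, which is large enough to be compatible with fatness. For strings from suitable hidden affine subspaces, $\theta$ is always odd. The two minima differ by order $d^{-2}$, but a local mechanism needs $2^{\Omega(d)}$ users to distinguish the cases.

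To gain the factor $\alpha^2$, we use about $\alpha$ such counts. Independent copies would not help, since a mechanism could attack a single copy. We couple the copies through an algebraic geometry code, so that any attack must involve a constant fraction of them. This raises the cost to $2^{\Omega(\alpha d)}$ users and keeps the gap at order $d^{-2}$.

{\bfseries Adaptive upper bounds and privacy of Algorithm~\ref{alg:main}.} The error of the mechanism is controlled by how fast the tail grows, which we measure by an integer $s$. The mechanism does not use $s$.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is non-interactive and $\epsilon$-LDP. Let $s\in\{1,\dots,k\}$, $v_0=\lfloor k/s\rfloor^{-2}$ and $F_0=F(\xm+v_0)$. Suppose that
\begin{equation}\label{eq:growth}
 F(\xm+4^iv_0)\le2^{si}F_0\ \text{ for all integers }i\ge1,\qquad 4^{-s}v_0F_0\ge n^{-1/50}.
\end{equation}
Then, in any dimension, $\xm\le\tilde x\le\xm+64v_0+1/N$ with probability at least $1-n^{-1/4}$. In particular, $\Err\le Ks^2/\ln^2n$.
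\end{theorem}

The two conditions of Definition~\ref{def:fat} lead to two choices of $s$.

\begin{corollary}\label{cor:fat}
If $P$ is $(\alpha,C)$-fat and $n\ge n_0(\alpha,C)$, then Algorithm~\ref{alg:main} has
\[
 \Err\le K\alpha^2(\ln\ln n)^2/\ln^2n.
\]
\end{corollary}

\begin{corollary}\label{cor:regular}
If $P$ is $(\alpha,C)$-regular and $n\ge n_0(\alpha,C)$, then Algorithm~\ref{alg:main} has
\[
 \Err\le K(1+\alpha+\ln(1/C))^2/\ln^2n.
\]
\end{corollary}

{\bfseries Lower bound for regular tails.} The hardness does not depend on atoms or other irregularities of $F$ near its minimum.

\begin{theorem}\label{thm:regular}
Let $\alpha\ge1$, $C\le C_\alpha$, $0<\epsilon\le\ln N$, $n\ge n_0(\alpha)$ and $D\ge K\ln^2n$. For every $\epsilon$-LDP mechanism there is an $(\alpha,C)$-regular distribution $P$ under which $\Err\ge c\,\alpha^2/\ln^2n$.
\end{theorem}

In this range of parameters, Theorem~\ref{thm:regular} and Corollary~\ref{cor:regular} give the minimax rate $\Theta(1/\ln^2n)$ for fixed $\alpha$ and $C$. For $C=C_\alpha$ they also determine the dependence on $\alpha$:
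\[
 \frac{c\,\alpha^2}{\ln^2n}\ \le\ \inf_{\epsilon\text{-LDP}}\ \sup_{(\alpha,C_\alpha)\text{-regular }P}\Err\ \le\ \frac{K\alpha^2}{\ln^2n}.
\]
On this class, interaction, long messages and knowledge of $\alpha$ together gain at most a constant factor. So does relaxing the privacy parameter from $1$ to $\ln N$.

\section{Related Work}

\citet{Fukuchi2019} introduced locally private minimum finding and the fatness condition. Their lower bound, of order $(\epsilon^2N)^{-1/2\alpha}$, compares two distributions at total variation distance about $(\epsilon^2N)^{-1/2}$. Such a comparison cannot give a logarithmic bound here, because two fat distributions $P$ whose minima differ by $v\le1$ are at distance at least $Cv^\alpha/2$. Later work on order statistics includes the optimal sequentially interactive quantile protocol of \citet{Aamand2025}. It also concerns values held by single users.

{\em Averages} over pairs were studied under LDP by \citet{Bell2020} and \citet{Ghazi2023}. The latter characterize the non-interactive error, up to logarithms, by an approximate factorization norm of the score. They also show that interaction can beat this bound. Our moment estimator is a one-bit variant of their use of random projections. The inner product has factorization norm one, so it is among the easiest scores for averaging. We know of no earlier rate for its minimum under LDP.

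\citet{Feldman2017} proved an exponential separation between mechanisms that randomize two samples jointly and mechanisms that randomize one sample at a time. Their problem is learning affine subspaces over a large finite field. That parities are hard for local mechanisms goes back to \citet{KLNRS2011}. Our hard instances share this source of difficulty. The new step is to place it inside a Euclidean inner product, with a prescribed tail and with the optimal relation between the gap and the number of users. Both earlier papers pass through statistical queries. Since full interaction can be exponentially stronger than sequential interaction~\citep{Joseph2020}, we argue directly from the standard product form of transcript probabilities.

Squaring an inner product, so that a forbidden middle value becomes an extreme distance, is the device of \citet{Kahn1993} in their disproof of Borsuk's conjecture. The codes behind the factor $\alpha^2$ are the multiplicative secret sharing schemes of \citet{Chen2006}, on the curves of \citet{Garcia1996}.

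For the bound of \citet{Lasserre2021} with exact moments, \citet{Slot2021} proved an error of $O(\ln^2k/k^2)$ under a volume condition that plays the role of fatness. Corollary~\ref{cor:fat} follows their strategy of concentrating a polynomial at the endpoint, and adds control of the noise. Our lower bounds show that, under LDP, no other method does substantially better in the stated range.

\section{Conclusion}

Fatness gives a polynomial rate for the locally private minimum of single values, but only a logarithmic rate for the minimum inner product in high dimension. For i.i.d.\ data and a small enough constant $C$, we determined this rate up to constants for regular tails with $\alpha\ge1$, and up to a factor $(\ln\ln n)^2$ for fat tails with $\alpha\ge1/4$. We do not know whether that factor is necessary. The correct power of the logarithm for $\alpha<1/4$, and the rate in dimensions below $\ln^2n$, also remain open.

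\appendix

\section{Examples of Fat and Regular Distributions}

\begin{example}[Spheres]
Let $P$ be uniform on the unit sphere of an unknown subspace of dimension $r+1\ge2$. Then $Y$ has density proportional to $(1-y^2)^{r/2-1}$. So $P$ is $(r/2,C)$-regular, with $C$ depending only on $r$.
\end{example}

\begin{example}[Finite supports]
If $P$ has finite support and every atom has mass at least $a$, then $F(\xm)\ge a^2$. So $P$ is $(\alpha,a^2)$-fat for every $\alpha$, but it is not regular.
\end{example}

\section{Analyses of Algorithm~\ref{alg:main}}

\subsection{Utility Analysis}

We first bound the error of the moments, and then exhibit a polynomial that certifies every threshold slightly above $\xm$.

\begin{lemma}\label{lem:moments}
For every $P$, with probability at least $1-n^{-1/4}$ we have $|\hat\mu_j-\mu_j|\le n^{-1/10}$ for all $j\le2k+1$.
\end{lemma}

\begin{proof}
Fix $j$ and $r$. For unit vectors $x,x'$, independence of $g_1,\dots,g_j$ gives
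\[
 \E[\psi(x)\psi(x')]=\ip{x}{x'}^j,\qquad\E\psi(x)^2=1,\qquad\E\psi(x)^4\le3^j.
\]
Given the public vectors, $A_{jr}$ and $A'_{jr}$ are independent. Each has mean $\int\bar\psi\,dP$ and variance at most $\Lambda^2\coth^2(\bar\epsilon/2)/L\le5\Lambda^2$. Therefore
\[
 \E[A_{jr}A'_{jr}]=\E[\bar\psi(X)\bar\psi(X')],\qquad\E[(A_{jr}A'_{jr})^2]\le36\Lambda^4.
\]
We have $(\psi-\bar\psi)^2\le\psi^4/\Lambda^2$ and $|\bar\psi|\le|\psi|$. By the Cauchy--Schwarz inequality and $3^k\le n^{0.022}$,
\[
 |\E\hat\mu_j-\mu_j|\le2\cdot3^{j/2}/\Lambda\le2\sqrt3\,n^{-0.103}\le n^{-1/10}/2.
\]
The $R$ repetitions are independent, and $R\ge n/(8(2k+1))$. Chebyshev's inequality gives
\[
 \p\{|\hat\mu_j-\E\hat\mu_j|>n^{-1/10}/2\}\le144\,n^{1/5}\Lambda^4/R\le1152(2k+1)n^{-3/10}.
\]
A union bound over $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:poly}
Under \eqref{eq:growth}, there is a polynomial $p$ of degree at most $k$ with $\|p\|_2^2\le49^k$ such that $p^\top H(\tau)p\le-31n^{-1/50}$ for all $\tau\ge\xm+64v_0$.
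\end{lemma}

\begin{proof}
Let $m=\lfloor k/s\rfloor$, so that $v_0=m^{-2}$, and let $T_m$ be the Chebyshev polynomial of the first kind. We use a power of the Fej\'er kernel:
\[
 J(v)=\frac{1-T_m(1-v)}{m^2v},\qquad p(y)=J(y-\xm)^s.
\]
Here $J$ is a polynomial of degree $m-1$, so $\deg p\le k$.

The recurrence for $T_m$ gives $|T_m(z)|\le7^m$ for complex $z$ with $|z|\le3$. Hence $|J|\le7^m$ on the circle $|v|=2$, and also inside it by the maximum principle. Thus $|p|\le7^k$ on the unit circle, and Parseval's identity gives $\|p\|_2^2\le49^k$.

On $(0,2]$ we have $0\le J(v)\le2v_0/v$. Moreover, $T_m'(1)=m^2$ and $|T_m''|\le m^4/3$ on $[-1,1]$. So $J(v)\ge1-m^2v/6\ge1/2$ on $[0,v_0]$.

Put $U=Y-\xm\in[0,2]$. By \eqref{eq:hankel},
\[
 p^\top H(\tau)p\le\E[(U-64v_0)J(U)^{2s}].
\]
The event $U\le v_0$ contributes at most $-63\cdot4^{-s}v_0F_0$. The event $v_0<U\le64v_0$ contributes at most zero. For $i\ge3$, the event $4^iv_0<U\le4^{i+1}v_0$ contributes at most
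\[
 4^{i+1}v_0\,(2\cdot4^{-i})^{2s}\,2^{s(i+1)}F_0
 =4^{i+1}2^{s(5-3i)}\cdot4^{-s}v_0F_0
 \le2^{7-i}\cdot4^{-s}v_0F_0.
\]
Since $\sum_{i\ge3}2^{7-i}=32$, the total is at most $-31\cdot4^{-s}v_0F_0\le-31n^{-1/50}$.
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:moments}. For $|\tau|\le1$, each entry of $\hat H(\tau)-H(\tau)$ is at most $2n^{-1/10}$ in absolute value, so this matrix has operator norm at most $\kappa$.

If $\tau\le\xm$, then $H(\tau)$ is positive semidefinite by \eqref{eq:hankel}, and $\tau$ is not accepted. Hence $\tilde x\ge\xm$.

Now let $\tau\ge\xm+64v_0$ be a grid point, and take $p$ from Lemma~\ref{lem:poly}. Since $49^k\le n^{0.078}$, we have $2\kappa\|p\|_2^2\le n^{-1/50}$. Therefore
\[
 p^\top\hat H(\tau)p\le-31n^{-1/50}+\kappa\|p\|_2^2<-\kappa\|p\|_2^2,
\]
and $\tau$ is accepted. This gives $\tilde x\le\xm+64v_0+1/N$. If there is no such grid point, the same bound follows from $\tilde x\le1$.

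Finally, $v_0\le4s^2/k^2$ and $|\tilde x-\xm|\le2$ always. So
\[
 \Err\le256s^2/k^2+1/N+2n^{-1/4}\le Ks^2/\ln^2n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fat} and~\ref{cor:regular}]
For every $s\le k$ we have $k^{-2}\le v_0\le1$, so fatness gives $F_0\ge Ck^{-2\alpha}$. For a fat distribution, the first condition in \eqref{eq:growth} therefore holds with $s=\lceil\log_2(k^{2\alpha}/C)\rceil$. This is at most $3\alpha\log_2k$ for large $n$.

For a regular distribution, $F(\xm+4^iv_0)/F_0\le4^{i\alpha}/C^2$. So the first condition holds with $s=\lceil2\alpha+2\log_2(1/C)\rceil$.

In both cases, $s\le k$ for large $n$, and $4^{-s}v_0F_0$ is at least a fixed negative power of $\ln n$. Hence the second condition holds for $n\ge n_0(\alpha,C)$.
\end{proof}

\subsection{Privacy Analysis}

Each user belongs to at most one group, and her query depends only on the public coins. Whatever her datum, each of her two possible reports has probability between $1/(1+e^{\bar\epsilon})$ and $e^{\bar\epsilon}/(1+e^{\bar\epsilon})$. The mechanism is therefore non-interactive and $\epsilon$-LDP. This completes the proof of Theorem~\ref{thm:upper}.

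\section{Proofs for the Lower Bounds}

One construction proves Theorems~\ref{thm:fat} and~\ref{thm:regular}. Fix $\alpha>0$. We choose a field size $q=2^\ell$, a number of blocks $w$ and an integer $t$ as follows.
\begin{itemize}
\item If $\alpha<336$, let $q=2$ and $w=t=1$.
\item If $\alpha\ge336$, let $q=64$, let $t$ be the largest power of $8$ with $42t\le\alpha$, and let $w=7t-2$.
\end{itemize}
Put $W=\ell w$. In both cases,
\begin{equation}\label{eq:params}
 t\le W\le42t,\qquad W\le\max\{\alpha,1\},\qquad t\ge\alpha/336.
\end{equation}
The block length $d$ is a multiple of $4q$. It is assumed to be large in terms of $\alpha$, and is chosen in Appendix~\ref{sec:finish}.

For a matrix $a\in\F_q^{w\times d}$, we write $a_j\in\F_q^d$ for its $j$th row. The symbols $\cdot$ and $\perp$ refer to the standard bilinear form over $\F_q$, on rows or on whole matrices.

\subsection{Hidden Subspaces}

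\begin{lemma}\label{lem:subspaces}
There are affine subspaces $S_1,S_2\subseteq\F_q^{w\times d}$, with direction spaces $V_1,V_2$, that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $a\in S_1$ and $b\in S_2$, we have $a_j\cdot b_j\ne0$ for at least $t$ indices $j$.
\item Each row of a uniform element of $S_1$ or of $S_2$ is zero with probability at most $q^{-d}$.
\item Let $I$ be a nonempty set of row indices. Let $\eta$ be a random matrix whose rows in $I$ are independent uniform nonzero vectors, and whose other rows are zero. Then $\p\{\eta\perp V_1\}$ and $\p\{\eta\perp V_2\}$ are at most $2^{-td/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bfseries Case $\alpha<336$.} In terms of the standard basis of $\F_2^d$, let
\[
 S_1=e_1+\operatorname{span}(e_2,\dots,e_{d/2}),\qquad S_2=e_1+\operatorname{span}(e_{d/2+1},\dots,e_d).
\]
Then $a\cdot b=1$ on $S_1\times S_2$, which gives (i) and (ii). A uniform nonzero vector is orthogonal to a subspace $V$ with probability at most $2^{-\dim V}$. Both direction spaces have dimension at least $d/4$, which gives (iii).

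{\bfseries Case $\alpha\ge336$.} We use the following result of \citet{Garcia1996}. For each $r\ge1$, the function field $\F_{64}(y_1,\dots,y_r)$ defined by $y_{i+1}^8+y_{i+1}=y_i^8/(y_i^7+1)$ has constant field $\F_{64}$, genus less than $8^r$, and at least $7\cdot8^r$ rational places.

Take $8^r=t$, and let $\mathfrak g\le t-1$ be the genus. Choose distinct rational places $Q_\infty,Q_0,Q_1,\dots,Q_w$. Let $\mathcal L$ be the space of functions with no pole outside $Q_\infty$ and with pole order at most $3t-2$ there. We have $(3t-2)-(t+1)\ge2\mathfrak g-1$. By the Riemann--Roch theorem, evaluation at any $t+1$ of the places $Q_0,\dots,Q_w$ therefore maps $\mathcal L$ onto $\F_q^{t+1}$.

Let $S_1=S_2$ consist of the matrices $(f_i(Q_j))_{1\le j\le w,\,1\le i\le d}$ with
\[
 f_1,\dots,f_d\in\mathcal L,\qquad f_1(Q_0)=1,\qquad f_2(Q_0)=\dots=f_d(Q_0)=0.
\]
The direction space $V$ is obtained by requiring $f_i(Q_0)=0$ for all $i$.

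Suppose that $a$ and $b$ come from $(f_i)$ and $(f'_i)$. Then $a_j\cdot b_j$ is the value at $Q_j$ of $\sum_if_if'_i$. This function equals $1$ at $Q_0$ and has pole order at most $6t-4$, so it has at most $6t-4$ zeros. Since $w=7t-2$, property (i) follows.

By the surjectivity above, the projection of $V$ to any $t$ rows is onto. This gives (ii). It also shows that every nonzero element of $V^\perp$ has more than $t$ nonzero rows. If $|I|\le t$, the probability in (iii) is therefore zero. Otherwise, choose $t$ rows in $I$ and condition on all other rows. At most one value of the chosen rows puts $\eta$ in $V^\perp$, so the probability is at most $(q^d-1)^{-t}\le2^{-td/4}$.
\end{proof}

Let $\mathcal Z=\F_q^{w\times d}\times\F_q^{w\times d}$. The hidden parameter is $\omega=(M_1,\dots,M_w,\rho)$. Its components are independent, each $M_j$ is uniform in $GL_d(\F_q)$, and $\rho$ is uniform in $\mathcal Z$. Define the affine subspace
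\[
 S_\omega=\bigl\{\bigl((M_ja_j)_j,\ (M_j^{-\top}b_j)_j\bigr):a\in S_1,\ b\in S_2\bigr\}\subseteq\mathcal Z,
\]
and let $V_\omega$ be its direction space. This change of coordinates preserves every product $a_j\cdot b_j$.

\begin{lemma}\label{lem:sampler}
Let $f:\mathcal Z\to\R$, and let $\Delta$ be the average of $f$ over $\rho+V_\omega$ minus its average over $\mathcal Z$. Then $\E_\omega\Delta=0$ and $\E_\omega\Delta^2\le2^{-td/4}\|f\|_\infty^2$. The same holds with $\rho+S_\omega$ in place of $\rho+V_\omega$.
\end{lemma}

\begin{proof}
Expand $f=\sum_\xi\hat f(\xi)\chi_\xi$ in the characters $\chi_\xi(z)=(-1)^{\operatorname{Tr}(\xi\cdot z)}$, where $\operatorname{Tr}$ is the trace from $\F_q$ to $\F_2$. Since $V_\omega$ is $\F_q$-linear, $\chi_\xi$ is trivial on it exactly when $\xi\perp V_\omega$. Thus
\[
 \Delta=\sum_{\xi\ne0,\ \xi\perp V_\omega}\hat f(\xi)\chi_\xi(\rho).
\]
Averaging over $\rho$ first gives $\E_\omega\Delta=0$ and $\E_\omega\Delta^2=\sum_{\xi\ne0}\hat f(\xi)^2\,\p\{\xi\perp V_\omega\}$.

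Write $\xi=(\xi^1,\xi^2)$. Then $\xi\perp V_\omega$ means that $(M_j^\top\xi^1_j)_j\perp V_1$ and $(M_j^{-1}\xi^2_j)_j\perp V_2$. For $\xi\ne0$, at least one of these two random matrices has the form in Lemma~\ref{lem:subspaces}(iii). Parseval's identity now gives the bound. Finally, given the $M_j$, the set $\rho+S_\omega$ is also a uniform coset of $V_\omega$.
\end{proof}

\subsection{An Integer Statistic That Detects the Subspaces}

Fix an $\F_2$-linear bijection $\operatorname{bin}:\F_q\to\{0,1\}^\ell$, and regard its values as integer vectors. For $z=(a,b)\in\mathcal Z$, define
\[
 \theta_j(z)=\sum_{i=1}^d\Bigl(\operatorname{bin}(a_{ji}b_{ji})-\frac{q-1}{2q}\mathbf 1\Bigr)\in\Z^\ell,
 \qquad B(z)=\sum_{j=1}^w\|\theta_j(z)\|_2^2.
\]
The total shift $(q-1)d/(2q)$ is an even integer, so $\theta_j(z)\equiv\operatorname{bin}(a_j\cdot b_j)\pmod2$. By Lemma~\ref{lem:subspaces}(i),
\begin{equation}\label{eq:gap}
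 B(z)\ge t\qquad\text{for every $\omega$ and every }z\in S_\omega.
\end{equation}
Let $\gamma$ be the probability that $B(z)=0$ for uniform $z\in\mathcal Z$. The second part of the next lemma is needed only for Theorem~\ref{thm:regular}.

\begin{lemma}\label{lem:ball}
As $d\to\infty$, the quantity $\gamma d^{W/2}$ tends to a positive limit. Moreover, suppose that $\alpha\ge1$ and $d$ is large. Then
\begin{equation}\label{eq:ball}
 \p\{B(z)\le yt\}\le32\gamma(256y)^\alpha\qquad\text{for all }y\ge1
\end{equation}
holds for uniform $z\in\mathcal Z$. With probability at least $7/8$ over $\omega$, it also holds for uniform $z\in S_\omega$.
\end{lemma}

\begin{proof}
{\bfseries Uniform strings.} The vectors $\theta_1,\dots,\theta_w$ are independent. Each summand of $\theta_j$ has mean zero, because $a_{ji}b_{ji}$ is uniform when $a_{ji}\ne0$ and is zero otherwise. Group the summands $4q$ at a time. This gives a mean-zero random walk on $\Z^\ell$ with bounded steps, in which $0$ and every signed unit vector have positive probability.

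The local central limit theorem \citep[Section~7]{Spitzer1976} therefore provides a nondegenerate centred Gaussian density $\varphi$ with
\[
 \sup_{\nu\in\Z^\ell}\bigl|d^{\ell/2}\,\p\{\theta_j=\nu\}-\varphi(\nu/\sqrt d)\bigr|\to0.
\]
This proves the first claim. It also shows that, for large $d$, each value of $(\theta_1,\dots,\theta_w)\in\Z^W$ has probability at most $2^W\gamma$.

For $y\ge1$, the number of $\nu\in\Z^W$ with $\|\nu\|_2^2\le yW$ is at most
\[
 e^W\sum_{\nu\in\Z^W}e^{-\|\nu\|_2^2/y}\le\bigl(e(1+\sqrt{\pi y})\bigr)^W\le(8\sqrt y)^W.
\]
For $\alpha\ge1$ we have $t\le W\le\alpha$, and hence
\begin{equation}\label{eq:ball-uniform}
 \p\{B(z)\le yt\}\le\gamma(16\sqrt y)^\alpha.
\end{equation}
This implies \eqref{eq:ball}.

{\bfseries Strings from $S_\omega$.} Generate $z$ from a uniform $(a,b)\in S_1\times S_2$ that is independent of $\omega$. By Lemma~\ref{lem:subspaces}(ii), all rows of $a$ and $b$ are nonzero except with probability $2wq^{-d}$. Condition on such a pair $(a,b)$.

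The pairs $(M_ja_j,M_j^{-\top}b_j)$ are then independent. The $j$th is uniform among all pairs of nonzero vectors with product $a_j\cdot b_j$. Indeed, a change of basis takes any pair of nonzero vectors with product $\lambda$ to $(e_1,\lambda e_1)$ if $\lambda\ne0$, and to $(e_1,e_d)$ if $\lambda=0$. Each such orbit has at least $(q^d-1)(q^{d-1}-1)\ge q^{2d}/(2q)$ elements.

So the conditional distribution of $z$ is at most $(2q)^w\le4^\alpha$ times the uniform one. By \eqref{eq:ball-uniform}, and since $2wq^{-d}\le\gamma$ for large $d$,
\[
 \E_\omega\,\p\{B(z)\le yt\mid\omega\}\le2\gamma(64\sqrt y)^\alpha.
\]
For each integer $i\ge0$, Markov's inequality shows that
\[
 \p\{B(z)\le4^it\mid\omega\}\le32\gamma(64\cdot4^i)^\alpha
\]
fails with probability at most $2^{-i\alpha}/16\le2^{-i}/16$. All these bounds hold together with probability at least $7/8$. Rounding $y$ up to a power of $4$ gives \eqref{eq:ball}.
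\end{proof}

For $\alpha\ge1$, call $\omega$ {\em good} if \eqref{eq:ball} holds for uniform $z\in S_\omega$. For $\alpha<1$, call every $\omega$ good.

\subsection{The Hard Distributions}

Set
\begin{equation}\label{eq:h}
 h=\min\Bigl\{\frac{t}{Wq^4d^2},\ \gamma^{1/\alpha}\Bigr\},\qquad\beta=\frac12\sqrt{h^\alpha/\gamma}\le\frac12.
\end{equation}
A {\em record} is a tuple $\zeta=(\sigma,\iota,u,z)$. The colour $\sigma$ is a uniform sign. The flag $\iota\in\{0,1\}$ equals $1$ with probability $\beta$. The variable $u\in[0,1]$ satisfies $\p\{u\le v\}=v^{\alpha/2}$. The three parts $\iota$, $u$ and $(\sigma,z)$ are independent. Only the distribution of the string $z$ varies:
\begin{itemize}
\item Under $P_*$, the string is uniform on $\mathcal Z$ for both colours.
\item Under $P_\omega$, it is uniform on $\rho+S_\omega$ if $\sigma=+1$, and uniform on $\rho+V_\omega$ if $\sigma=-1$.
\end{itemize}
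For independent records $\zeta,\zeta'$ of colours $+1,-1$, the difference $z-z'$ is thus uniform on $\mathcal Z$ under $P_*$, and uniform on $S_\omega$ under $P_\omega$. We give such a pair the score
\[
 G(\zeta,\zeta')=
 \begin{cases}
  h\bigl(B(z-z')/t-1+u+u'\bigr)&\text{if }\iota=\iota'=1,\\
  u+u'&\text{if }\iota=\iota'=0,\\
  1&\text{if }\iota\ne\iota'.
 \end{cases}
\]
The flagged pairs carry the hidden parities. The unflagged pairs supply a tail of the required shape.

\begin{lemma}\label{lem:embed}
There is a map $x$ from records to unit vectors of dimension $Wq^4d^2+10$, not depending on $\omega$, such that
\[
 \ip{x(\zeta)}{x(\zeta')}=-\frac12+\frac{G(\zeta,\zeta')}{32}\ \text{ if }(\sigma,\sigma')=(+1,-1),
 \qquad\ip{x(\zeta)}{x(\zeta')}\ge\frac14\ \text{ if }\sigma=\sigma'.
\]
\end{lemma}

\begin{proof}
Call a function $f(\zeta)f'(\zeta')$ with $|f|,|f'|\le1$ a {\em simple product}. Each coordinate of $\theta_j(z-z')$ is a sum of $d$ terms bounded by $1$. The $i$th term depends on $z$ only through $(a_{ji},b_{ji})$, which has $q^2$ possible values. Expanding over these values writes the coordinate as a sum of $q^2d$ simple products. Hence $B(z-z')$ is a sum of $Wq^4d^2$ simple products. Now
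\[
 G=\frac ht\,\iota\iota'B(z-z')+h\iota\iota'(-1+u+u')+(1-\iota)(1-\iota')(u+u')+\iota(1-\iota')+(1-\iota)\iota'.
\]
So $G=\sum_rc_rf_r(\zeta)f'_r(\zeta')$ is a combination of $Wq^4d^2+7$ simple products. By \eqref{eq:h}, the coefficients can be taken to satisfy $c_r\ge0$ and $\sum_rc_r\le1+3h+4\le8$.

Let $\mathbf f(\zeta)=(\sqrt{c_r/32}\,f_r(\zeta))_r$ if $\sigma=+1$, and use $f'_r$ in place of $f_r$ if $\sigma=-1$. Then $\|\mathbf f(\zeta)\|_2^2\le1/4$. With an orthonormal basis $\mathbf e_{+1},\mathbf e_{-1}$ of $\R^2$, the vector
\[
 x(\zeta)=\Bigl(\sigma/\sqrt2,\ \ \mathbf f(\zeta),\ \ \sqrt{1/2-\|\mathbf f(\zeta)\|_2^2}\;\mathbf e_\sigma\Bigr)
\]
has unit length and the stated inner products.
\end{proof}

From now on, $P_*$ and $P_\omega$ also denote the corresponding distributions of $x(\zeta)$.

\begin{lemma}\label{lem:tails}
We have $\xm=-1/2-h/32$ under $P_*$, and $\xm=-1/2$ under every $P_\omega$. All these distributions are $(\alpha,C_\alpha)$-fat. If $\alpha\ge1$, then $P_*$ is $(\alpha,C_\alpha)$-regular, and so is $P_\omega$ for every good $\omega$.
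\end{lemma}

\begin{proof}
Let $G_0=-h$ under $P_*$, and $G_0=0$ under $P_\omega$. Condition on the colours $(+1,-1)$. Then $G\ge G_0$, where for $P_\omega$ we use \eqref{eq:gap}. Write $\Phi(v)$ for the conditional probability that $G\le G_0+v$. We will use
\[
 (v/2)^\alpha\le\p\{u+u'\le v\}\le v^\alpha\qquad(0<v\le2).
\]

{\bfseries Lower bound on the tail.} Let $0<v\le1$. Under $P_\omega$, the unflagged pairs give $\Phi(v)\ge\frac14(v/2)^\alpha$. Under $P_*$ with $v\le2h$, the flagged pairs with $B=0$ give
\[
 \Phi(v)\ge\beta^2\gamma\Bigl(\frac{v}{2h}\Bigr)^\alpha=\frac14(v/2)^\alpha.
\]
Under $P_*$ with $v>2h$, the unflagged pairs give $\Phi(v)\ge\frac14((v-h)/2)^\alpha\ge\frac14(v/4)^\alpha$.

Thus $G_0$ is the essential infimum of $G$, and Lemma~\ref{lem:embed} gives the stated values of $\xm$. Two records have opposite colours with probability $1/2$, so
\[
 F(\xm+v)\ge\tfrac12\Phi(32v)\ge\tfrac12\Phi(v)\ge\tfrac18(v/4)^\alpha\ge C_\alpha v^\alpha.
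\]

{\bfseries Upper bound on the tail.} Let $\alpha\ge1$ and $0<v<1$, and consider $P_*$ or a good $P_\omega$. Pairs with different flags contribute nothing to $\Phi(v)$. Unflagged pairs contribute at most $v^\alpha$. For a flagged pair, $G\le G_0+v$ implies both
\[
 u+u'\le v/h\qquad\text{and}\qquad B(z-z')\le2t\max\{1,v/h\},
\]
where under $P_\omega$ the first inequality uses \eqref{eq:gap}. These two events are independent. By \eqref{eq:ball} and \eqref{eq:h}, the flagged pairs contribute at most
\[
 \beta^2\min\{1,v/h\}^\alpha\cdot32\gamma\bigl(512\max\{1,v/h\}\bigr)^\alpha=8(512v)^\alpha.
\]
Hence $\Phi(v)\le9(512v)^\alpha$. For $v<1/32$, pairs of equal colour do not contribute to $F(\xm+v)$, and so
\[
 F(\xm+v)=\tfrac12\Phi(32v)\le5(2^{14}v)^\alpha\le v^\alpha/C_\alpha.
\]
For $v\ge1/32$ we have $v^\alpha/C_\alpha\ge1$, and the bound is trivial.
\end{proof}

\subsection{Indistinguishability under Full Interaction}

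Fix an $\epsilon$-LDP mechanism. Let $\p_*$ and $\p_\omega$ be the joint distributions of its public coins and its transcript when the data are i.i.d.\ from $P_*$ and $P_\omega$, respectively.

\begin{lemma}\label{lem:transcript}
For every event $\mathcal E$,
\[
 \E_\omega\p_\omega(\mathcal E)\ge\exp\Bigl(-\tfrac12Ne^{2\epsilon}(e^\epsilon-1)^2\,2^{-td/4}\Bigr)\,\p_*(\mathcal E).
\]
\end{lemma}

\begin{proof}
It suffices to fix the public coins and to treat a single transcript $\pi$ with $\p_*(\pi)>0$. The users' private coins are independent, so
\[
 \p\{\pi\mid x_1,\dots,x_N\}=\prod_{i=1}^Nf_i(x_i).
\]
Here $f_i(x)$ is the probability that user $i$, holding $x$ and shown the histories in $\pi$, sends all her messages in $\pi$. Privacy gives $0<f_i(x)\le e^\epsilon f_i(x')$ for all $x,x'$. Hence $\phi_i=f_i/\int f_i\,dP_*$ takes values in $[e^{-\epsilon},e^\epsilon]$.

Let $\Delta_i=\int\phi_i\,dP_\omega-1$. Then
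\[
 \p_\omega(\pi)=\p_*(\pi)\prod_{i=1}^N(1+\Delta_i).
\]
For each colour, average $\phi_i-1$ over $\iota$ and $u$. This gives a function of $z$ that is bounded by $e^\epsilon-1$ and does not depend on $\omega$. The quantity $\Delta_i$ is the mean of the two corresponding deviations in Lemma~\ref{lem:sampler}. Therefore
\[
 \E_\omega\Delta_i=0,\qquad\E_\omega\Delta_i^2\le(e^\epsilon-1)^2\,2^{-td/4}.
\]
Since $1+\Delta_i\ge e^{-\epsilon}$, Taylor's theorem gives $\ln(1+\Delta_i)\ge\Delta_i-e^{2\epsilon}\Delta_i^2/2$. By Jensen's inequality,
\[
 \E_\omega\prod_i(1+\Delta_i)\ge\exp\Bigl(\sum_i\E_\omega\ln(1+\Delta_i)\Bigr)\ge\exp\Bigl(-\tfrac12Ne^{2\epsilon}(e^\epsilon-1)^2\,2^{-td/4}\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:fat} and~\ref{thm:regular}}\label{sec:finish}

Both classes grow as $C$ decreases, so we may take $C=C_\alpha$. Let $d$ be the least multiple of $4q$ with $2^{-td/4}\le n^{-6}$. Then $d\to\infty$ with $n$, and $d\le37(\ln n)/t$ for $n\ge n_0(\alpha)$. By \eqref{eq:params}, the dimension in Lemma~\ref{lem:embed} is at most $K\ln^2n$. For larger $D$ we append zero coordinates.

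If $\epsilon\le1$, then $Ne^{2\epsilon}(e^\epsilon-1)^2\le22n\le n^5$. If $1<\epsilon\le\ln N$, the same quantity is at most $N^5=n^5$. So Lemma~\ref{lem:transcript} gives $\E_\omega\p_\omega(\mathcal E)\ge\frac78\p_*(\mathcal E)$ for every event $\mathcal E$.

Let $\mathcal E$ be the event $\tilde x<-1/2-h/64$. By Lemma~\ref{lem:tails}, this threshold lies halfway between the two possible values of $\xm$. If $\p_*(\mathcal E)\le1/2$, then $\Err\ge h/128$ under $P_*$. Otherwise $\E_\omega\p_\omega(\mathcal E)\ge7/16$. Since $\omega$ is good with probability at least $7/8$, some good $\omega$ has $\p_\omega(\mathcal E)\ge5/16$. Under that $P_\omega$ we have $\Err\ge h/256$. In either case the distribution is $(\alpha,C_\alpha)$-fat by Lemma~\ref{lem:tails}, and it is $(\alpha,C_\alpha)$-regular if $\alpha\ge1$.

It remains to bound $h$. By \eqref{eq:params}, the first term of the minimum in \eqref{eq:h} satisfies
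\[
 \frac{t}{Wq^4d^2}\ge\frac{2^{-30}}{d^2}\ge\frac{2^{-30}t^2}{37^2\ln^2n}\ge\frac{c\,\alpha^2}{\ln^2n}.
\]
By Lemma~\ref{lem:ball}, the second term has order $d^{-W/2\alpha}$, with constants depending on $\alpha$. If $\alpha>1/4$, then $W/2\alpha<2$, so the first term is the smaller one for large $n$. If $\alpha\le1/4$, then $W=t=1$, and both terms are at least $c_\alpha(\ln n)^{-1/2\alpha}$. At $\alpha=1/4$ this is a universal constant times $1/\ln^2n$. Both theorems follow. \qed

\end{document}
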